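# The Exact Adversarial Robustness of Hypergraph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacks on Hypergraph Neural Networks (HGNNs) transfer across architectures, and adversarial training against them carries no accuracy guarantee. We determine the best accuracy that an HGNN of any depth, width and training can guarantee under joint structural and feature attacks, for $k$-uniform hypergraphs of large degree $d$. No generative model is assumed. The answer is the value of a finite-dimensional convex program in the statistics of the clean data. It depends on the label rate $\eta$ through one integer $t$. For $\eta$ between about $d^{-1/(t-2)}$ and $d^{-1/(t-1)}$, the defender can use correlations among $t$ members of a hyperedge, and no more. We give a defense that certifies this value on every hypergraph with comparable degrees and small overlaps, and an attack showing that no HGNN can certify more. Robustness is therefore a staircase in the label rate. On its lowest step, for two symmetric homophilous classes, greedy ascent of the Laplacian energy reaches the breakdown point with the least possible budget.

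## 1. Introduction

Co-authorships, shopping baskets and protein complexes are group relations, and HGNNs classify nodes by passing messages through such groups (Feng et al., 2019; Chien et al., 2022). Small changes to the incidence matrix or the features can degrade them badly (Hu et al., 2023; Chen et al., 2023). Arafat et al. (2026) showed that an attack built from the hypergraph Laplacian transfers to several architectures without access to their weights. They also proposed adversarial training and left certification open. Behind both contributions lies one question: *how much accuracy can any HGNN guarantee at a given attack budget?*

**Why Does the Answer Depend on the Number of Labels?** An attacker can erase pairwise label correlations and leave correlations among $s$ members of a hyperedge intact. Reading these directly requires $s-1$ labeled members, hence $d\eta^{s-1}\gg1$. However, a hyperedge with $s-2$ labeled members acts as a signed edge between two others. These edges form a graph of degree about $d\eta^{s-2}$. We show that this graph can be filtered accurately once its degree is polylogarithmic, even if an adversary chose the hypergraph. When its degree is small, the correlation can be invisible at every depth.

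**Related Works: Certificates and Limits.** Certificates for graph networks prove that particular classifiers are stable (Wang et al., 2021; Gosch et al., 2026). They do not identify the best achievable accuracy. Robust community detection does give optimal rates, but for block models and small corruption fractions (Liu & Moitra, 2022; Hopkins et al., 2026). Bhagoji et al. (2019) characterized optimal adversarial risk by optimal transport for independent samples. We know of no earlier matching bounds for hypergraphs without a generative model.

Several of our ingredients have precedents.

- Distance to $t$-wise uniformity governs the refutation of random constraint problems (Kothari et al., 2017). See Feldman et al. (2015) for planted ones.
- Fixing a random set of coordinates to shorten constraints is a technique from locally correctable codes. It gives our exponent for exact parity checks (Iceland & Samorodnitsky, 2018, following Woodruff and Dinur–Kaufman).
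- Our partition refinement is an energy increment in the style of Frieze & Kannan (1999).
- Our impossibility proof follows the analysis of weak side information on trees and hypertrees (Janson & Mossel, 2004; Kanade et al., 2016; Gu & Pandey, 2024).

**Our contributions** are two matching results about an explicit function $R_t(\varepsilon)$ of the attack budget.

**i) Defense:** `LINK-D` has accuracy at least $R_t(\varepsilon)-o(1)$ on every admissible hypergraph, for every labeling and every stealthy attack (Theorem 1). With no limit on Laplacian drift, it retains $R_t(2\varepsilon)-o(1)$.

**ii) Attack:** `MIX` produces instances on which a single stealthy attack holds all HGNNs to $R_t(\varepsilon)+o(1)$ (Theorem 2). Together the two results give the exact breakdown point (Theorem 3).

## 2. Background: Spread Hypergraphs and HGNNs

Fix $k\ge3$, $q\ge2$, $K\ge1$ and a finite set $\mathcal X$ of real feature vectors. All constants may depend on these.

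A **hypergraph** has $n$ nodes and $m$ hyperedges, each containing $k$ nodes. Node $v$ has degree $d_v$, label $y_v\in[q]$ and feature $x_v\in\mathcal X$. Let $\operatorname{cod}(u,v)$ count the hyperedges containing both $u$ and $v$. With incidence matrix $H$ and degree matrix $D$, the Laplacian of Zhou et al. (2006) is
$$L=I-k^{-1}D^{-1/2}HH^\top D^{-1/2}.$$
Its diagonal entries are $1-1/k$, and its other entries are $-\operatorname{cod}(u,v)/(k\sqrt{d_ud_v})$.

We call the hypergraph **$(d,K)$-spread** if
$$d\le d_v\le Kd\ \text{ for all }v,\qquad \|L-(1-1/k)I\|_F^2\le Kn/d .$$
Given the degree bounds, the second condition holds whenever all codegrees are at most $K$. Neither expansion nor randomness is required. A spread hypergraph satisfies
$$\sum_{u\ne v}\operatorname{cod}(u,v)^2\le k^3K^3m,\qquad n\ge \frac{d}{4K^3}.\tag{1}$$
The first bound uses $nd\le km$. The second follows from the first by Cauchy–Schwarz, since $\sum_{u\neq v}\operatorname{cod}(u,v)=k(k-1)m$.

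Throughout, $e=(e_1,\dots,e_k)$ is a uniformly random hyperedge in uniformly random order. Each $e_i$ has law $\omega_v=d_v/(km)$. **Accuracy** is the $\omega$-mass of correctly classified nodes, which is ordinary accuracy on regular hypergraphs.

**Hypergraph Neural Networks.** We allow each node an independent random mark from a finite set. An *HGNN of depth $\ell$* is any rule that predicts $y_v$ from the isomorphism type of the depth-$\ell$ neighborhood of $v$, including its features, revealed labels and marks. This covers message passing with any width, aggregator and weights, and all polynomial Laplacian filters.

## 3. Formalizing the Game between Attack and Defense

**I. Statistics.** The *pattern law* $\nu$ of a hypergraph is the law of $((y_{e_i},x_{e_i}))_{i\le k}$. It is symmetric under permutations of the positions. Write $\nu^y$ for the law of its $k$ labels and $\nu^{(1)}$ for the law of one position.

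The *statistics* of the clean hypergraph are $\mu=\nu^y$ and $\varphi=\nu^{(1)}$. More generally, statistics are any symmetric law $\mu$ on $[q]^k$ and any law $\varphi$ on $[q]\times\mathcal X$ with the same class proportions.

**II. Attacks.**

*a. Perturbation Sets.* An **$\varepsilon$-attack** outputs $(H',X')$ on the same nodes, subject to three conditions:

- all node degrees and hyperedge sizes are unchanged;
- at most $\varepsilon km$ incidences are rewired, so $\|H'-H\|_1\le2\varepsilon km$ entrywise;
- features remain in $\mathcal X$ and $\|X'-X\|_\infty\le\delta_X$.

The attack is **stealthy** if also $\|L'-L\|_F^2\le Kn/d$. Degree drift and Frobenius drift are the two structural measures used by Arafat et al. (2026). Every attack that keeps codegrees bounded is stealthy for a suitable $K$.

*b. Threat Model.* The attacker knows the clean data, all labels and the defense algorithm, and has unlimited computation. Each label is then revealed to the defender independently with probability $\eta$. The attacker does not know which labels these will be.

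**III. Defenses.** The defender sees only $H'$, $X'$ and the revealed labels. In the impossibility result we go further and let the HGNN be selected with knowledge of all the data, including the test labels. That result therefore covers every training procedure, in both the poisoning and evasion settings.

## 4. Optimal Attack and Defense

### 4.1. Designing the Objective

Let $\mathcal P_t$ be the set of laws on $([q]\times\mathcal X)^k$ under which the features are deterministic and any $t$ labels are independent. Define
$$a(P)=\frac1k\sum_{i=1}^k\max_cP(y_i=c),$$
$$A_t(\nu)=\min\Big\{\sum_\theta w_\theta\, a(P_\theta):\ \nu=\sum_\theta w_\theta P_\theta,\ P_\theta\in\mathcal P_t\Big\}.\tag{2}$$
The minimum is over finite convex combinations. These exist because point masses belong to $\mathcal P_t$.

Let $W(\mu,\mu')$ be the least expected fraction of differing positions over all couplings of $\mu$ and $\mu'$. Let $\Phi$ be the set of laws of $(y,x')$ obtainable from $(y,x)\sim\varphi$ by a possibly random change with $x'\in\mathcal X$ and $\|x'-x\|_\infty\le\delta_X$. The **robust accuracy of order $t$** is
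$$\boxed{R_t(\varepsilon)=\min\big\{A_t(\nu):\ \nu\text{ symmetric},\ W(\mu,\nu^y)\le\varepsilon,\ \nu^{(1)}\in\Phi\big\}.}\tag{3}$$
This is a convex program whose dimension does not depend on $n$ or $d$.

### 4.2. Designing the Mixture Attack (`MIX`)

Take a feasible $\nu$ with an optimal decomposition $\sum_\theta w_\theta P_\theta$, where all $w_\theta>0$. Let $\kappa(y^\circ\mid y)$ be the kernel of an optimal coupling from $\nu^y$ to $\mu$. The *type* $z(\theta,i)$ consists of the feature at position $i$ and the law of $y_i$, both under $P_\theta$. Write $p_z$ for the label law belonging to type $z$.

We build the attacked hypergraph first and obtain the clean one by undoing the attack.

> **Algorithm 1: `MIX`** (degree $d$, size parameter $N$)
> 1. For every $(\theta,y,y^\circ)$, create $d\lfloor Nw_\theta P_\theta(y)\kappa(y^\circ\mid y)\rfloor$ hyperedges with $k$ empty slots. Slot $i$ has *kind* $(z(\theta,i),y_i)$.
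> 2. For each kind, create one node per $d$ slots, with that feature and label.
> 3. Assign these nodes uniformly at random to the slots of their kind, $d$ slots each. This is $(H',X')$.
> 4. Permute the occupants of the slots with $y_i^\circ\ne y_i$ uniformly at random, subject to each slot receiving a node of class $y_i^\circ$. This is $H$.
> 5. Draw the clean features $x_v$ independently given $(y_v,x'_v)$, using a coupling that witnesses $\nu^{(1)}\in\Phi$.

Appendix A.4 handles the negligible rounding errors and repeated nodes.

### 4.3. Designing the Link-Filter Defense (`LINK-D`)

The defense uses constants $C,\tau,T$, where $1/\tau$ is an integer. Put $J=\lceil\log d\rceil$ and $M=\lceil(\log\log d)^2\rceil$.

**Batches.** Let $N_b=T(2MJ+1)+1$ and $\eta_0=\eta/N_b$. From the revealed labels we extract $N_b$ independent samples of rate $\eta_0$, called batches. To do so, give each node a mark in $\{0,1\}^{N_b}$, where each nonzero string has $1/\eta$ times its probability under i.i.d. Bernoulli$(\eta_0)$ bits. A labeled node joins the batches that its mark indicates.

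**Masks and views.** A pair of nodes is *heavy* if its observed codegree exceeds $C$. In an ordered hyperedge, scan the pairs of positions lexicographically. Mask both positions of a heavy pair if neither is masked yet. The unmasked positions then contain no heavy pair.

The defense maintains a partition of the nodes into *cells*. The *view* $\Gamma(e)$ lists the cells of $e_1,\dots,e_k$ and the masked positions.

**Probes.** Let $s$ be a function from views to $\{-1,0,1\}$. A *first-order probe* is a pair $(i,s)$, and its output is $u\mapsto\mathbb E[s(\Gamma(e))\mid e_i=u]$.

A *link probe* consists of:

- a set $S\subseteq[k]$ with $2\le|S|\le t$, and distinct $i,j\in S$;
- a function $s$ that vanishes unless all of $S$ is unmasked;
- for $l\in S\setminus\{i\}$, functions $g_l$ of a node's cell and label, with values in $\tau\mathbb Z\cap[-1,1]$.

With $S_0=S\setminus\{i,j\}$, it defines an operator on $L^2(\omega)$:
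$$(Bf)(u)=\mathbb E\Big[s(\Gamma(e))\,f(e_j)\prod_{l\in S_0}g_l(e_l)\ \Big|\ e_i=u\Big].$$
The adjoint $B^*$ exchanges the roles of $i$ and $j$. The probe's target is
$$\psi(B^*B)\,g_j,\qquad\psi(\lambda)=\big(1-(1-\lambda)^M\big)^J.\tag{4}$$
Its output evaluates this product as written, using a fresh batch for $g_j$ and for each of the $2MJ$ factors $B$ and $B^*$. Using a batch with indicators $b_v$ means replacing each required value $g_l(v)$ by $b_vg_l(v)/\eta_0$. Each factor is one pass from nodes to hyperedges and back.

> **Algorithm 2: `LINK-D`**
> 1. Compute the masks and group the nodes into cells by feature.
> 2. Repeat $T$ times:
>    - Compute the outputs of all probes, sharing $2MJ+1$ fresh batches among them.
>    - Clip each output to $[-1/\tau,1/\tau]$ and round it toward zero in $\tau\mathbb Z$.
>    - Refine the cells by the rounded outputs.
> 3. In each cell, predict the class of largest $\omega$-mass in the last batch.

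The numbers of cells and probes are bounded independently of $n$ and $d$. So `LINK-D` is an HGNN of depth $O(\log d\,(\log\log d)^2)$ in which only the readout is trained. It runs in near-linear time and is not told $\mu$ or $\varphi$.

### 4.4. Theoretical Analysis

**I. The Certificate.**

**Theorem 1** (Guarantee of `LINK-D`). *Let $3\le t\le k$, $\varepsilon\ge0$ and $\delta\in(0,1)$. There are $C,\tau,T,d_0$ such that the following hold whenever $d\ge d_0$ and $d\eta^{t-2}\ge(\log d)^t$.*

*(a) On every $(d,K)$-spread hypergraph with pattern law $\nu$, the expected accuracy is at least $A_t(\nu)-\delta$.*

*(b) For every clean $(d,K)$-spread hypergraph with statistics $(\mu,\varphi)$, the expected accuracy is at least $R_t(\varepsilon)-\delta$ after any stealthy $\varepsilon$-attack. It is at least $R_t(2\varepsilon)-\delta$ after any $\varepsilon$-attack.*

**II. The Matching Attack.**

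**Theorem 2** (Impact of `MIX`). *Fix statistics $(\mu,\varphi)$, $3\le t\le k$, $\varepsilon\ge0$ and $\delta\in(0,1)$. There is $c_0>0$ with the following property. Suppose $\eta\le c_0$, and either $t=k$ or $d\eta^{t-1}\le c_0$. Then there is a sequence of $(d,1)$-spread hypergraphs with statistics tending to $(\mu,\varphi)$, each with a stealthy $\varepsilon$-attack, such that for every depth $\ell$ and mark distribution,*
$$\limsup_{n\to\infty}\ \mathbb E\Big[\max_{\text{HGNNs of depth }\ell}\text{accuracy after the attack}\Big]\le R_t(\varepsilon)+\delta .$$

*Implications:*

(1) As $d\to\infty$, the minimax robust accuracy of HGNNs against stealthy attacks is exactly $R_t(\varepsilon)$ throughout the window
$$\big((\log d)^t/d\big)^{1/(t-2)}\le\eta\ll d^{-1/(t-1)}.$$
For $t=k$ the upper limit is just $\eta\to0$. The two bounds meet on the same instances, since $R_t$ is lower semicontinuous in the statistics (Lemma 1).

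(2) Consecutive windows meet up to polylogarithmic factors. If $\eta=d^{-\alpha}$ with $0<\alpha<1$ and $1/\alpha\notin\mathbb N$, then $t=\min\{k,\lceil1/\alpha\rceil+1\}$.

(3) The attack uses neither the architecture nor the weights. Its transfer across models is a limit of message passing that no training method removes.

(4) For $t=k$, `LINK-D` is minimax optimal among all algorithms, local or not (Appendix A.4).

**III. The Breakdown Point.** Suppose the classes are balanced and there are no features. A law on $[q]^k$ is *$t$-wise uniform* if any $t$ coordinates are uniform. Let $W_t(\mu)$ be the $W$-distance from $\mu$ to the set of such laws.

For two classes $\pm1$, write $Y=\sum_iy_{e_i}$. The Laplacian energy of the labels is
$$\mathcal E=\frac{y^\top D^{1/2}LD^{1/2}y}{km}=1-\frac{\mathbb EY^2}{k^2}.$$

**Theorem 3** (Breakdown point).

*(a) $R_t(\varepsilon)>1/q$ if $\varepsilon<W_t(\mu)$, and $R_t(\varepsilon)=1/q$ otherwise.*

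*(b) $W_2\le W_3\le\dots\le W_k\le W_2+\sqrt{(q-1)/(2k)}$.*

*(c) Let $q=2$, let $\mu$ be invariant under exchanging the classes, and suppose $\mathbb EY^2\ge k$. Then $W_2=W_3$. An optimal transport repeatedly replaces a majority member by one of the other class in the patterns with largest $|Y|$, treating both signs equally, until $\mathcal E=1-1/k$.*

*Implications:*

(1) The rule in (c) is steepest ascent of the Laplacian energy. So for $(\log d)^3/d\le\eta\ll d^{-1/2}$, a Laplacian objective gives the optimal breakdown budget. This supports the design principle of Arafat et al. (2026).

(2) By (b), higher-order information adds at most $O(\sqrt{qk})$ rewirings per hyperedge to the attacker's cost.

(3) The breakdown point is attained on natural instances. For $\varepsilon>W_t$, run `MIX` with one $t$-wise uniform component. There is then a single type, and the clean hypergraph is the degree-regular block model with pattern law $\mu$, up to $o(n)$ slots.

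## 5. Analysis of Examples

All examples have two classes and no features.

**I. A complete accuracy curve.** Let $k=4$ and let $\mu$ be uniform on the patterns with $y_1y_2y_3y_4=1$. This law is 3-wise uniform, so $R_3\equiv1/2$. In contrast,
$$R_4(\varepsilon)=1-4\varepsilon\qquad(0\le\varepsilon\le1/8).$$
Indeed, a feasible law has $\mathbb E\prod_i y_i\ge1-8\varepsilon$. A product law $P$ with means $\beta_i$ has $a(P)=\frac12+\frac18\sum_i|\beta_i|\ge\frac12(1+\prod_i\beta_i)$. This proves the lower bound. It is attained by $(1-8\varepsilon)\mu+8\varepsilon\,\mathrm{Unif}$, which is feasible because flipping one label with probability $1/2$ turns $\mu$ into the uniform law.

**II. Every step occurs.** For $t<k$, take the density $1+\binom{k}{t+1}^{-1}\sum_{|S|=t+1}\prod_{i\in S}y_i$ relative to the uniform law. Then $W_t=0<W_{t+1}$.

**III. The order $k^{-1/2}$ is sharp.** For even $k\ge4$, let $Y=0$ with probability $1-1/k$, and $Y=\pm k$ with probability $1/(2k)$ each. Then $W_3=0$ and $\mathbb E|Y|=1$. Under any 4-wise uniform law, Hölder's inequality gives
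$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt{k/3}.$$
Hence $W_4\ge(\sqrt{k/3}-1)/(2k)$.

## 6. Conclusion and Future Directions

Program (3) gives the accuracy that message passing can guarantee under attack, and the label rate decides how many orders of interaction count. It remains open whether efficient nonlocal algorithms can do better when $t<k$, and what the exact value is without a drift constraint.

*Limitations.* The results are asymptotic in the degree, and our bound on the width of `LINK-D` grows extremely fast as $\delta\to0$. We treat uniform hypergraphs and finitely many feature values. The certificate concerns overall accuracy rather than individual nodes. It also requires a labeled set hidden from the attacker, since all hyperedges touching that set hold only an $O(\eta)$ fraction of the incidences.

# A. Proofs of the Theoretical Results

## A.1. Technical Results for the Objective

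For a law $Q$ with deterministic features and laws $p_1,\dots,p_k$ on $[q]$, define the *defect*
$$\mathcal D(Q,p)=\sum_{1\le|S|\le t}\ \sum_{c\in[q]^S}\Big|\mathbb E_Q\prod_{l\in S}\big(\mathbf 1[y_l=c_l]-p_l(c_l)\big)\Big|.$$

**Lemma 1.**

*(i) $A_t$ is convex, uniformly continuous and invariant under permutations of positions. The minima in (2) and (3) are attained.*

*(ii) $R_t$ is lower semicontinuous in $(\mu,\varphi)$. For $0\le\varepsilon'<\varepsilon$, we have $R_t(\varepsilon')\le R_t(\varepsilon)+1-\varepsilon'/\varepsilon$.*

*(iii) For each $\delta>0$ there is $\Lambda$ such that, for all $Q$ and $p$,*
$$A_t(Q)\le\frac1k\sum_i\max_cp_i(c)+\frac\delta8+\Lambda\,\mathcal D(Q,p).$$

*Proof.* (i) The set $\{(P,a(P)):P\in\mathcal P_t\}$ is compact and permutation invariant, and so is its convex hull. Hence the minimum in (2) is attained, and $A_t$ is convex, invariant and lower semicontinuous.

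If $\nu_j\to\nu$, we can write $\nu_j=(1-s_j)\nu+s_j\rho_j$ with laws $\rho_j$ and $s_j\to0$. Then $A_t(\nu_j)\le A_t(\nu)+s_j$. So $A_t$ is continuous on a compact simplex.

The feasible set in (3) is compact. For every $\varepsilon\ge 0$ it contains the law that draws labels from $\mu$ and then features independently from $\varphi(\cdot\mid y_i)$.

(ii) Along a convergent sequence of statistics, any limit point of minimizers is feasible for the limit. This gives semicontinuity. For the inequality, mix minimizers for budgets $\varepsilon$ and $0$ with weights $\varepsilon'/\varepsilon$ and $1-\varepsilon'/\varepsilon$.

(iii) If $\mathcal D=0$, expanding products of indicators shows that $Q\in\mathcal P_t$ with marginals $p_i$. So the continuous function $f=A_t(Q)-\frac1k\sum_i\max_cp_i(c)$ is nonpositive there. On the compact set $\{f\ge\delta/8\}$, the defect is therefore at least some $1/\Lambda>0$. Since $f\le1$, the claim follows. ∎

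## A.2. Accuracy of the Link Filter

Norms and inner products are those of $L^2(\omega)$, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

**Lemma 2.** *Fix $C$ and $T$. Suppose the degrees lie in $[d,Kd]$ and $d\eta^{t-2}\ge(\log d)^t$. Then the output $\hat f$ of a link probe satisfies*
$$\mathbb E\|\hat f-\psi(B^*B)g_j\|^2\to0\qquad(d\to\infty),$$
*uniformly over hypergraphs, labelings, partitions and probes.*

*Proof.* Call a random operator $\hat A$ a *$\sigma$-estimate* of $A$ if $\mathbb E\hat A=A$ and, for every $f$, both $\mathbb E\|(\hat A-A)f\|^2$ and $\mathbb E\|(\hat A-A)^*f\|^2$ are at most $\sigma\|f\|^2$.

**Step 1: Norms of $B$.** Jensen's inequality gives $\|B\|\le1$. In the orthonormal basis $\mathbf 1_v/\sqrt{\omega_v}$, the $(u,v)$ entry of $B$ vanishes if $u=v$ or the pair is heavy. Otherwise its magnitude is at most $\operatorname{cod}(u,v)/((k-1)\sqrt{d_ud_v})$. Since $\sum_{v\ne u}\operatorname{cod}(u,v)=(k-1)d_u$,
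$$\|B\|_F^2\le Cn/d.\tag{5}$$

**Step 2: One batch.** Write $b_v/\eta_0=1+\zeta_v$ and $\zeta_U=\prod_{v\in U}\zeta_v$. The variables $\zeta_U$ are orthogonal, with $\mathbb E\zeta_U^2=(1/\eta_0-1)^{|U|}$. The batch version $\hat B$ satisfies
$$\hat B-B=\sum_{U\ne\emptyset}\zeta_UB_U,$$
where $B_U$ is defined like $B$ with the extra factor $\mathbf 1[U\subseteq e_{S_0}]$, and $e_{S_0}=\{e_l:l\in S_0\}$.

Fix $U\neq\emptyset$ and $v\in U$. Given $e_i=u$, the event $\{s(\Gamma(e))\ne0,\ U\subseteq e_{S_0}\}$ requires that $\{u,v\}$ is a non-heavy pair contained in $e$. Its conditional probability is thus at most $C/d$. By Cauchy–Schwarz,
$$\|B_Uf\|^2\le\frac Cd\,\mathbb E\big[f(e_j)^2\,\mathbf 1[U\subseteq e_{S_0}]\big].$$
For each $e$ we have $\sum_{U\subseteq e_{S_0}}(1/\eta_0-1)^{|U|}=\eta_0^{-|S_0|}$. The same calculation applies to the adjoint. So $\hat B$ is a $\sigma$-estimate of $B$ with
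$$\sigma=\frac{C}{d\eta_0^{t-2}}=O\Big(\frac{(\log\log d)^{2t-4}}{(\log d)^2}\Big).$$

**Step 3: Products.** Let $\hat A_1,\hat A_2$ be independent $\sigma_1$- and $\sigma_2$-estimates of contractions $A_1,A_2$. The two terms in
$$\hat A_2\hat A_1-A_2A_1=(\hat A_2-A_2)\hat A_1+A_2(\hat A_1-A_1)$$
are orthogonal in expectation. Their contributions to the squared error are at most $\sigma_2(1+\sigma_1)\|f\|^2$ and $\sigma_1\|f\|^2$. The adjoint is treated in the same way, so the product is a $((1+\sigma_1)(1+\sigma_2)-1)$-estimate.

Put $F=I-(I-B^*B)^M$, so that $\psi(B^*B)=F^J$. Both $I-B^*B$ and $F$ are contractions. Let $\hat F_1,\dots,\hat F_J$ be the independent batch versions of $F$, and let $\Pi_r=\hat F_r\cdots\hat F_1$. Every $\hat F_r$ and every $\Pi_r$ is a $\beta$-estimate of its mean, where
$$\beta=(1+\sigma)^{2MJ}-1\to0.$$

**Step 4: The product has small Hilbert–Schmidt norm.** Since $1-(1-\lambda)^M\le M\lambda$ on $[0,1]$, inequality (5) gives $\|F\|_F^2\le CM^2n/d$. Applying the two estimate bounds column by column,
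$$\mathbb E\|\Pi_r\|_F^2=\mathbb E\|\Pi_{r-1}^*F\|_F^2+\mathbb E\|(\hat F_r-F)\Pi_{r-1}\|_F^2\le(1+\beta)\|F\|_F^2+\beta\,\mathbb E\|\Pi_{r-1}\|_F^2 .$$
We have $\|\Pi_0\|_F^2=n$. Once $\beta\le \exp(-2)$, iterating gives
$$\mathbb E\|\Pi_J\|_F^2\le2CM^2n/d+n/d^2.$$

**Step 5: The starting vector.** The output is $\hat f=\Pi_J(g_j+\zeta g_j)$, where $\zeta$ comes from a batch independent of $\Pi_J$. In the orthonormal basis, $\zeta g_j$ has independent centered coordinates of variance at most $\omega_v/\eta_0\le K/(n\eta_0)$. Therefore
$$\mathbb E\|\hat f-F^Jg_j\|^2\le\beta+\frac{K(2CM^2+1)}{d\eta_0}.$$
This tends to zero, because $d\eta\ge(\log d)^3$ and $N_b=O(MJ)$. ∎

## A.3. Proof of Theorem 1

Take $\Lambda$ from Lemma 1(iii). Choose $\gamma\in(0,1)$ with $2\gamma(q+1)^k\Lambda\le\delta/8$. Then choose $\tau\le\gamma^2/(56k)$ and $T>256/\gamma^4$. The constant $C$ is fixed in Steps 4 and 5, independently of $\gamma$, and $d_0$ is chosen last.

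Steps 1–3 concern the observed hypergraph, with pattern law $\nu$. They use only that its degrees lie in $[d,Kd]$ and that $n\ge d/(4K^3)$. Both facts survive any $\varepsilon$-attack.

**Step 1: Some round makes little progress.** Each round's batches are independent of its starting partition, and the number of probes is bounded. By Lemma 2 and Markov's inequality, with probability $1-o(1)$ every link probe in every round is within $\tau$ of its target. Assume this event.

For a partition, let $p_v$ be the $\omega$-weighted label law in the cell of $v$, and put
$$r_c(v)=\mathbf 1[y_v=c]-p_v(c).$$
The potential $\sum_v\omega_v\sum_cp_v(c)^2$ lies in $[0,1]$. A refinement raises it by $\sum_c\|\mathbb E[r_c\mid\text{new cell}]\|^2$. So in some round the increase is less than $\gamma^4/256$.

Fix the partition at the start of that round. Each rounded output $\bar f$ of the round is constant on the new cells and has norm at most $2$. Hence
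$$\langle r_c,\bar f\rangle<\gamma^2/8\qquad\text{for all }c\text{ and all }\bar f.\tag{6}$$

**Step 2: All correlations of order at most $t$ are small.** We claim that
$$\mathbb E\,\big|\mathbb E[r_c(e_i)\mid\Gamma]\big|\le2\gamma\tag{7}$$
for all $i$ and $c$, and that
$$\mathbb E\Big[\mathbf 1[S\text{ unmasked}]\ \Big|\mathbb E\Big[\prod_{l\in S}r_{c_l}(e_l)\,\Big|\,\Gamma\Big]\Big|\Big]\le2\gamma\tag{8}$$
whenever $2\le|S|\le t$ and $c\in[q]^S$.

If (7) fails, let $s$ be the sign of the conditional expectation. The first-order probe $(i,s)$ then has $\langle r_c,\bar f\rangle\ge2\gamma-\tau$, contradicting (6).

Suppose (8) fails. Let $s$ be the sign of the conditional expectation when $S$ is unmasked, and zero otherwise. Round each $r_{c_l}$ toward zero in $\tau\mathbb Z$ to obtain $g_l$, and choose distinct $i,j\in S$. These data form one of the link probes, and
$$\langle g_i,Bg_j\rangle\ge2\gamma-k\tau\ge\gamma.$$
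Thus $\langle g_j,B^*Bg_j\rangle\ge\gamma^2$. Since $\|g_j\|\le1$, the spectral measure of $g_j$ for $B^*B$ has mass at least $\gamma^2/2$ on $[\gamma^2/2,1]$.

On that interval, $\psi\ge1-J\exp(-M\gamma^2/2)\ge1/2$ for large $d$. Also $\psi\ge0$ on $[0,1]$. Therefore
$$\langle g_j,\psi(B^*B)g_j\rangle\ge\gamma^2/4.$$
Replacing the first $g_j$ by $r_{c_j}$ costs at most $\tau$, and so does replacing the target by $\hat f$. Since $|\hat f-\bar f|\le\tau+\tau\hat f^2$ pointwise and $\|\hat f\|\le2$, clipping and rounding cost at most $5\tau$. So
$$\langle r_{c_j},\bar f\rangle\ge\gamma^2/4-7\tau\ge\gamma^2/8,$$
again contradicting (6).

**Step 3: From small correlations to accuracy.** For each view $\Gamma$, define a law $Q_\Gamma$ as follows. Draw the unmasked labels from their joint law given $\Gamma$. Draw each masked label independently from its own law given $\Gamma$. The features are determined by $\Gamma$, and so are the laws $p_{e_1},\dots,p_{e_k}$.

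Consider a term in the defect of $Q_\Gamma$ relative to these laws. If $S$ is unmasked, it is the conditional moment in (8). Otherwise it factors, and is at most the first-order moment in (7) for a masked position of $S$.

To keep track of which position is masked, we use (7) once for each of the at most $k$ possibilities. Each term then has expectation at most $2\gamma(k+1)$, and there are at most $(q+1)^k$ terms. Decreasing the initial choice of $\gamma$ by the factor $k+1$, before $\tau$ and $T$ are fixed, we obtain $\Lambda\,\mathbb E\mathcal D\le\delta/8$.

Let $\tilde\nu$ be the symmetrization of $\mathbb E\,Q_\Gamma$. By Lemma 1(i) and (iii),
$$A_t(\tilde\nu)\le\mathbb E\,A_t(Q_\Gamma)\le\sum_v\omega_v\max_cp_v(c)+\delta/4.\tag{9}$$
The sum is the accuracy of the best rule that is constant on cells. Later refinements cannot decrease it.

The last batch estimates the mass of each class in each cell without bias, with variance at most $K/(n\eta_0)=o(1)$. The number of cells is bounded. So the readout and the failure event of Step 1 together cost at most $\delta/4$ in expectation for large $d$.

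It remains to bound $A_t(\tilde\nu)$ from below. By construction, $\tilde\nu^{(1)}=\nu^{(1)}$. Moreover, before symmetrization, a sample of $\tilde\nu$ can be obtained from the true pattern of $e$ by changing only masked labels.

**Step 4: Part (a) and stealthy attacks.** In both cases the observed Laplacian satisfies $\|L-(1-1/k)I\|_F^2\le4Kn/d$. As in (1), the sum of squared codegrees is at most $4k^3K^3m$. So at most a fraction $4k^3K^3/C$ of the hyperedges contain a heavy pair.

This fraction bounds the total variation distance between $\nu$ and $\tilde\nu$. For large $C$, uniform continuity gives $A_t(\tilde\nu)\ge A_t(\nu)-\delta/2$. Together with Step 3, this proves (a).

After an $\varepsilon$-attack, align each clean hyperedge with its attacked version so that common nodes occupy the same positions. A common random ordering shows that $W(\mu,\nu^y)\le\varepsilon$. Degrees are preserved, so $\nu^{(1)}\in\Phi$. Hence $A_t(\nu)\ge R_t(\varepsilon)$, which proves the stealthy case of (b).

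**Step 5: Attacks with arbitrary drift.** We may assume $\varepsilon>0$. In the alignment just described, the clean pattern and the sample of $\tilde\nu$ differ only at rewired or masked positions.

Masked positions come in disjoint pairs. The pairs that contain a rewired position add at most $\varepsilon km$ further positions in total. Every other masked pair is heavy in $H'$ and lies in the corresponding clean hyperedge.

There are at most $k^2m/C$ heavy pairs. By Cauchy–Schwarz and (1) for the clean hypergraph, they occur in clean hyperedges at most
$$\sqrt{k^2m/C}\,\sqrt{k^3K^3m}=O(m/\sqrt C)$$
times. So $W(\mu,\tilde\nu^y)\le2\varepsilon+O(C^{-1/2})$, while $\tilde\nu^{(1)}\in\Phi$. By Lemma 1(ii), $A_t(\tilde\nu)\ge R_t(2\varepsilon)-\delta/2$ for large $C$. ∎

## A.4. Proof of Theorem 2

Let $\varepsilon'=(1-\delta/2)\varepsilon$, and run `MIX` on a minimizer $\nu$ for budget $\varepsilon'$. By Lemma 1(ii), $A_t(\nu)\le R_t(\varepsilon)+\delta/2$. In this proof $d$ is fixed and $N\to\infty$.

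**Step 1: The instance is admissible.** View each slot with $y_i\ne y_i^\circ$ as an arc $y_i\to y_i^\circ$ on $[q]$. The laws $\mu$ and $\nu^y$ have the same class proportions, so in-degrees and out-degrees differ by $O(1)$. The arcs therefore decompose into cycles and $O(1)$ simple paths. Leave the slots on those paths untouched. Line 4 is then well defined.

Explore a neighborhood of fixed depth in $H$ or $H'$, revealing the random assignments one at a time. Every choice is uniform among $\Omega(N)$ unused options. So the exploration meets a cycle or a repeated node with probability $O(1/N)$.

Remove each repeated node by exchanging it with an entry of a disjoint hyperedge. With high probability this takes $o(N)$ exchanges, preserves degrees and alters $o(N)$ neighborhoods of any fixed depth. If $\varepsilon=0$, then $H=H'$ and we use the same exchanges in both.

Both hypergraphs are now $d$-regular and $k$-uniform, and all but $o(N)$ of their positive codegrees equal one. The off-diagonal part of each Laplacian thus has squared Frobenius norm $(1+o(1))(k-1)n/(k^2d)$. All off-diagonal entries are nonpositive, so
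$$\|L-L'\|_F^2\le(2+o(1))\frac{k-1}{k^2}\cdot\frac nd\le\frac nd.$$
The rewired fraction is at most $\varepsilon'+o(1)\le\varepsilon$ when $\varepsilon>0$. The feature budget holds by line 5, and the clean statistics tend to $(\mu,\varphi)$.

**Step 2: The local limit.** Exploring from two random roots shows that the empirical law of labeled neighborhoods in $H'$ converges in probability to the law of the following hypertree.

The root has type $z(\theta,i)$, where $(\theta,i)$ is chosen with probability $w_\theta/k$, and its label is drawn from $p_z$. The root has $d$ child hyperedges and every other node has $d-1$. Below a node of type $z$ and label $c$, each child hyperedge independently chooses $(\theta,i)$ with $z(\theta,i)=z$, with probability proportional to
$$w_\theta P_\theta(y_i=c)=w_\theta\,p_z(c).$$
Its other labels are drawn from $P_\theta(\cdot\mid y_i=c)$.

After normalization, the choice of $(\theta,i)$ does not depend on $c$. We may therefore draw all these choices first and reveal them to the classifier. They determine the features. Given them, the labels form a Markov process on the hypertree in which each node $v$ has the law $p_v$ of its type.

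By a diagonal argument, fix a deterministic sequence of admissible instances with this convergence at every depth. The convergence persists in probability after the independent revelations and marks are added. At a fixed depth there are finitely many decorated neighborhoods. So the best empirical accuracy of an HGNN tends to the Bayes accuracy on the hypertree. The marks are independent of the labels and can be ignored.

**Step 3: Information does not accumulate.** Truncate the hypertree at depth $\ell$. For $p_v(c)>0$, let $P_{v,c}$ be the law of the label observations in the subtree of $v$ given $y_v=c$. Put
$$\bar P_v=\sum_cp_v(c)P_{v,c},\qquad h_v=\max_{c,c'}\operatorname{Hel}^2(P_{v,c},P_{v,c'}),$$
where $\operatorname{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We prove $h_v\le3\eta$ by induction from the leaves. A node's own observation contributes at most $2\eta$, which settles the base case.

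Let $p_*$ be the smallest positive entry of any $p_z$. For a node $u$ satisfying the bound, set $\Delta_u(c)=P_{u,c}/\bar P_u-1$. Then $\sum_cp_u(c)\Delta_u(c)=0$. Since $P_{u,c}/\bar P_u\le1/p_*$ and $\operatorname{Hel}^2$ is convex,
$$\mathbb E_{\bar P_u}\Delta_u(c)^2\le\frac4{p_*}\operatorname{Hel}^2(P_{u,c},\bar P_u)\le\chi:=\frac{12\eta}{p_*}.$$
Take $c_0$ small enough that $\chi\le1$.

Consider a child hyperedge of $v$ with other nodes $u_1,\dots,u_{k-1}$. Given $y_v=c$, the observations below it have density
$$f_c=\sum_{S\subseteq[k-1]}\mathbb E\Big[\prod_{j\in S}\Delta_{u_j}(y_{u_j})\ \Big|\ y_v=c\Big]$$
relative to $\bigotimes_j\bar P_{u_j}$. Here the expectation is over the labels only.

If $1\le|S|\le t-1$, the labels indexed by $S$ are independent of each other and of $y_v$. That term therefore vanishes. Every other nonconstant term has $L^2$ norm at most $\chi^{t/2}$, by Minkowski's inequality and the product form of the reference measure. Hence $\|f_c-1\|_2\le2^{k-1}\chi^{t/2}$.

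Since $|\sqrt f-1|\le|f-1|$, the squared Hellinger distance between the laws for $c$ and $c'$ is at most $4^k\chi^t$. The child hyperedges and the node's own observation are independent given $y_v$, and $\operatorname{Hel}^2$ is subadditive over products. So
$$h_v\le2\eta+4^kd\,(12\eta/p_*)^t\le3\eta$$
whenever $d\eta^{t-1}\le4^{-k}(p_*/12)^t$. If $t=k$, no nonconstant term survives and this condition is unnecessary.

**Step 4: Accuracy.** Total variation distance is at most $\operatorname{Hel}$. Any guess at the root $v$ is therefore correct with conditional probability at most $\max_cp_v(c)+\sqrt{3\eta}$. Averaging over the root's type gives
$$\sum_\theta w_\theta\, a(P_\theta)+\sqrt{3\eta}=A_t(\nu)+\sqrt{3\eta}\le R_t(\varepsilon)+\delta,$$
provided $c_0\le\delta^2/12$. ∎

**Arbitrary algorithms when $t=k$.** Keep $H'$, $X'$ and the types, and redraw every label independently from the law of its type. Each $P_\theta$ is now a product law, so the pattern law still tends to $\nu$. Draw $y^\circ$ from $\kappa$ for each hyperedge and perform lines 4 and 5. Step 1 applies with $o(N)$ untouched slots.

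Given the types, the unrevealed labels are independent of the defender's input. Every algorithm therefore has expected accuracy at most $A_k(\nu)+\eta+o(1)$ on this random instance.

## A.5. Proof of Theorem 3

**Part a.** We have $a(P)\ge1/q$, with equality exactly when all label marginals are uniform. Since the minimum in (2) is attained, $A_t(\nu)=1/q$ exactly when $\nu$ is a mixture of $t$-wise uniform laws. This is equivalent to $\nu$ being $t$-wise uniform. Symmetrizing such a law does not increase its distance from $\mu$. The claim follows because the minimum in (3) is attained.

**Part b.** Monotonicity is immediate. Let $\rho$ be a symmetric pairwise uniform law nearest to $\mu$. Draw class counts $N_c$ from $\rho$ and $N_c'$ from the uniform law, independently. Both have mean $k/q$ and variance $k(q-1)/q^2$. Aligning equal labels and applying a common random ordering gives
$$W(\rho,\mathrm{Unif})\le\frac1{2k}\sum_c\mathbb E|N_c-N_c'|\le\sqrt{\frac{q-1}{2k}}.$$
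The triangle inequality completes the proof.

**Part c.** A law invariant under permutations and under exchanging the classes has vanishing odd moments. It is therefore 3-wise uniform exactly when $\mathbb EY^2=k$.

A greedy move takes $|Y|$ from $s$ to $s-2$ and lowers $Y^2$ by $4(s-1)$. Moving to exhaustion would give $\mathbb EY^2\le1$. So the procedure reaches $\mathbb EY^2=k$, possibly by moving only part of the mass at its last level $s_*\ge2$. The result is 3-wise uniform. If no move is needed, then $W_2=W_3=0$.

Within one pattern, successive moves have decreasing gains. Hence, for every starting pattern, the greedy outcome minimizes
$$(Y')^2+4(s_*-1)\cdot\#\{\text{changed labels}\},$$
where $Y'$ is the label sum after the changes. Every pairwise uniform target also has $\mathbb E(Y')^2=k$. Taking expectations shows that it requires at least as many changes as the greedy transport. The greedy cost is thus at most $W_2$ and at least $W_3$, so all three are equal. ∎
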